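# An FPRAS for Vertex Activation in Subadditive History Sensitive Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the probability that a given vertex of a network is active by a given time. We give a fully polynomial randomized approximation scheme (FPRAS) for this probability, however small it is, on every directed graph and with the deadline written in binary. Each vertex may respond to the whole history of its neighbors, provided that its rule is monotone, subadditive and efficiently computable. The result covers the history sensitive cascade model, the linear threshold model, all submodular threshold models, and the probability that a shortest path with independent random edge lengths meets a given bound. The recent FPRAS for two-terminal reliability is a special case. Finally, we show that the class of rules is maximal in the following sense. Take any fixed monotone rule that vanishes on the empty set and is not subadditive. If it is allowed alongside capped linear rules, then approximation is NP-hard, even on acyclic graphs.

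## 1 Introduction

In network diffusion, a few vertices start out active and activity passes from neighbor to neighbor at random. This is the usual description of an infection, of the adoption of a product, or of a failure moving through a system.

The expected size of a cascade can be estimated by simulation. The probability that it reaches one particular vertex is harder. That probability can be exponentially small, and then simulation almost never sees the event. Yet it is the quantity needed to assess the risk to a protected site, or to explain an activation that has been observed.

Tsikhanovich and Smilyanov [TS09] study this *Vertex Activation Problem* in the History Sensitive Cascade Model (HSCM), where an active vertex keeps trying to activate its neighbors. They solve it in exponential time, estimate it with additive error, and ask for an efficient multiplicative approximation. They also report that their attempts to prove hardness through Bayesian inference and 3SAT failed, because a vertex of a Bayesian network can respond to its parents in more ways than a vertex of a cascade can. This suggests the following question:

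- For which local rules can activation probabilities be approximated efficiently, with small relative error, on all networks?

We show that the deciding property is *subadditivity*: two histories together exert no more pressure on a vertex than the sum of what they exert separately.

Theorem 1 gives an FPRAS for all monotone subadditive rules that can be evaluated efficiently. The graph may have cycles, and the rules may depend on the time at which each neighbor became active. The algorithm also samples a cascade approximately, conditioned on the activation. It handles any fixed number of target vertices when the deadline is written in unary.

Theorem 2 is a converse for monotone rules without spontaneous activation. In the presence of capped linear rules, a single fixed rule that violates subadditivity, by however small a margin, makes approximation NP-hard.

## 2 Related Works

Kempe, Kleinberg and Tardos [KKT03, KKT05] studied the *Independent Cascade*, *Linear Threshold*, *Decreasing Cascade* and *General Threshold* models. Mossel and Roch [MR07] proved that submodular local rules give a submodular influence function. The HSCM appears in [Zha09, TS09]. Exact evaluation is #P-hard already for independent cascades and linear thresholds [Val79, CWW10, CYZ10].

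In the Independent Cascade Model without a deadline, the activation probability is *two-terminal reliability*. Feng and Guo [FG24] gave an FPRAS for acyclic graphs. After unrolling time, their result also covers the memoryless HSCM with a unary deadline. Feng, Fu and Guo [FFG26] recently gave an FPRAS for all graphs, and this is the closest work to ours. Chen and Liu [CL26] extended it to disjoint paths between two sets of terminals.

These results concern connectivity through independently present edges. To our knowledge, no FPRAS on general graphs was known for linear or submodular thresholds. Nor do we know of one for reachability within a bounded distance, a problem that goes back to Frank [Fra69]. See [JLDW11] for sampling methods and [And26] for an algorithm whose exponent depends on the treewidth.

Inference in *Bayesian networks* is NP-hard [Coo90], even approximately [DL93]. The positive result of Dagum and Luby [DL97] excludes extreme conditional probabilities. We allow them, and restrict instead how the parents combine.

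We borrow several ideas.

- Weighting rare events by the reciprocals of their probabilities, and learning the weights in stages, comes from multicanonical sampling [BN92] and the permanent algorithm [JSV04]. For plain reachability we claim neither the result nor priority in using such weights; see [FFG26].
- The reflected thresholds in Lemma 3 adapt the antisense coupling of [MR07].
- Lemma 7 is a flow argument [Sin92] whose paths follow a decision tree, as in [OSSS05].

Our main new steps are Lemmas 4 and 6. They bound the effect of any partial history of a subadditive cascade using only a few vertices, although such a cascade need not have a description by live edges or paths.

## 3 Problem Definitions

Fix a set $V$ of $n\ge2$ vertices and a horizon $t\ge1$. A *schedule* is a vector $\tau\in(\{0,\dots,t\}\cup\{\infty\})^V$ of activation times. We compare schedules coordinatewise and write $\wedge$ for the coordinatewise minimum. The schedule $\tau|_U$ replaces all entries outside $U$ by $\infty$. The schedule $\tau^{<i}$ replaces all entries that are at least $i$ by $\infty$.

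**Definition 1. Subadditive Cascade** Every vertex $v$ has a *rule* $f_v(i,\tau)\in[0,1]$, defined for $0\le i\le t$, with three properties.

1. *Causality:* $f_v(i,\tau)=f_v(i,\tau^{<i})$.
2. *Monotonicity:* $f_v$ is nondecreasing in $i$ and nonincreasing in $\tau$.
3. *Subadditivity:* $f_v(i,\tau\wedge\tau')\le f_v(i,\tau)+f_v(i,\tau')$.

The vertices draw independent uniform thresholds $\theta_v\in[0,1)$. The *trajectory* $\tau=\tau(\theta)$ is defined by
$$\tau_v=\min\{i:\theta_v<f_v(i,\tau)\},\qquad \min\emptyset=\infty. \tag{1}$$

By causality and induction on time, (1) has exactly one solution. An initially active vertex has the rule $f_v\equiv1$.

The rules are given by a subroutine that returns exact rationals, with numerators and denominators of at most $\ell$ bits. We count each call as one step. A trajectory can be computed in time polynomial in $n$, $\ell$ and $\log t$, because each successive activation can be found by binary search on $i$.

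### 3.1 Vertex Activation Problem

**Definition 2. Vertex Activation Problem** Fix $k\ge1$. A *goal* is a schedule $\gamma$ with at most $k$ finite entries. Given a cascade and a goal, find
$$R(\gamma)=P(\tau\le\gamma).$$

For $k=1$ this is the probability that one vertex is active by a deadline, which is the problem of [TS09].

### 3.2 Models Covered

*Delay models.* Give each edge $uv$ a random delay $D_{uv}\in\{1,2,\dots,\infty\}$. The delays entering one vertex may depend on each other, but these groups are independent for different vertices. A vertex that is not initially active activates at time $\min_u(\tau_u+D_{uv})$, where times beyond $t$ count as $\infty$. Put
$$f_v(i,\tau)=P\big(\min_u(\tau_u+D_{uv})\le i\big).$$
The event for $\tau\wedge\tau'$ is the union of the events for $\tau$ and $\tau'$, so the rule is subadditive.

The delays and the thresholds give the same law of trajectories. Indeed, in both descriptions a schedule $\rho$ is the trajectory exactly when it satisfies one equation for each vertex. These equations hold independently. The equation at $v$ holds with probability $f_v(\rho_v,\rho)-f_v(\rho_v-1,\rho)$, where $f_v(-1,\cdot)=0$, or with probability $1-f_v(t,\rho)$ if $\rho_v=\infty$.

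Independent geometric delays give the HSCM. Independent delays in $\{1,\infty\}$ give the Independent Cascade Model. Other distributions let the chance of success rise or fall with the number of failed attempts.

*Threshold models.* Put $f_v(i,\tau)=g_v(\{u:\tau_u<i\})$, where $g_v$ is monotone and $g_v(S\cup T)\le g_v(S)+g_v(T)$. Every nonnegative submodular function satisfies this inequality, so linear thresholds and decreasing cascades are included. Taking $t=n$ removes the deadline. A *capped linear* rule is
$$g_v(S)=\min\Big(1,\sum_{u\in S}w_{uv}\Big),\qquad w_{uv}\ge0.$$

*Bayesian networks.* On an acyclic graph, the final state of a threshold model is the binary Bayesian network with conditional probabilities $g_v$. Noisy-OR networks, with or without leaks, are examples.

## 4 Solutions

**Theorem 1.** *There is a randomized algorithm that takes a subadditive cascade, a goal $\gamma$ and $\epsilon,\delta\in(0,1)$, and with probability at least $1-\delta$ returns a number within a factor $1\pm\epsilon$ of $R(\gamma)$. Its running time is*

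1. $\mathrm{poly}(n,\ell,\log t,1/\epsilon,\log(1/\delta))$ *for $k=1$;*
2. $(nt)^{O(k)}\,\mathrm{poly}(\ell,1/\epsilon,\log(1/\delta))$ *for general $k$.*

*If $R(\gamma)>0$, then within the same time bounds one can sample the trajectory conditioned on $\tau\le\gamma$, up to total variation distance $\epsilon$.*

Sections 4.1–4.5 contain the proof. We use the Harris inequality [Har60]: under a product measure, two nonincreasing functions have nonnegative covariance. Consequently a nonincreasing and a nondecreasing function have nonpositive covariance.

### 4.1 Comparing and Rounding Cascades

For a schedule $\sigma$, let $\tau^\sigma$ be the trajectory when each $v$ is forced to be active from time $\sigma_v$ on:
$$\tau^\sigma_v=\min\big(\sigma_v,\ \min\{i:\theta_v<f_v(i,\tau^\sigma)\}\big).$$
Write $R_\sigma(\gamma)=P(\tau^\sigma\le\gamma)$. Call a schedule $\rho$ *closed* for $\theta$ if $\theta_v<f_v(i,\rho)$ always implies $\rho_v\le i$. Every $\tau^\sigma(\theta)$ is closed for $\theta$.

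**Lemma 1.** *If $\rho$ is closed for $\theta$ and $\rho\le\sigma$, then $\rho\le\tau^\sigma(\theta)$. In particular, $\tau^\sigma(\theta)$ is nondecreasing in $\sigma$ and $\theta$, and raising the rules cannot delay any activation.*

*Proof.* We show by induction on $i$ that $\tau^\sigma_v=i$ implies $\rho_v\le i$. This is clear if $\sigma_v=i$. Otherwise
$$\theta_v<f_v\big(i,(\tau^\sigma)^{<i}\big)\le f_v(i,\rho)$$
by the induction hypothesis, and closedness applies. The remaining claims follow because a closed schedule stays closed when thresholds are raised or rules are lowered. □

**Lemma 2.** *Suppose $f_v\le f'_v\le(1+\eta)f_v$ for all $v$. Let $Q$ and $Q'$ be the sets of thresholds that achieve $\gamma$ under $f$ and $f'$. Then $Q\subseteq Q'$ and $\mathrm{vol}(Q')\le(1+\eta)^n\,\mathrm{vol}(Q)$.*

*Proof.* Lemma 1 gives the inclusion. It also shows that $\theta\in Q'$ implies $\theta/(1+\eta)\in Q$. □

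Let $M=2^b$ be the least power of two with $M\ge2^{\ell}\cdot 8n/\epsilon$, and put $F_v=\lceil Mf_v\rceil$. Rounding up preserves all three properties in Definition 1. Every nonzero value of $f_v$ is at least $2^{-\ell}$, so Lemma 2 applies to $F_v/M$ with $\eta=\epsilon/(8n)$. The answer changes by a factor of at most $1+\epsilon/4$.

From now on we therefore take $\theta$ uniform on $\Omega=\{0,\dots,M-1\}^V$, and a vertex activates when $\theta_v<F_v(i,\tau)$. Probabilities and expectations without a subscript refer to this uniform measure. Every nonzero $R(\gamma)$ is now at least $M^{-n}$.

### 4.2 Subadditivity of Activation

**Lemma 3.** *Let $\bar\theta_v=M-1-\theta_v$. For all schedules $\sigma,\sigma'$ there is a bijection $\theta\mapsto\theta^*$ of $\Omega$ such that*
$$\tau^\sigma(\theta)\wedge\tau^{\sigma'}(\bar\theta)\ \le\ \tau^{\sigma\wedge\sigma'}(\theta^*).$$

*Proof.* Put $x=\tau^\sigma(\theta)$ and $y=\tau^{\sigma'}(\bar\theta)$. Give each vertex $v$ a row of $M$ face-down cards, with a prize at position $\theta_v$.

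At time $i=0,\dots,t$, consider the $F_v(i,x)$ lowest and the $F_v(i,y)$ highest cards of each row. Turn those that are still face down, one at a time in a fixed order, whether or not the prize has been found. After time $t$, turn all remaining cards in a fixed order.

The cards turned before time $i$ determine $x^{<i}$ and $y^{<i}$. By causality, the next card to turn is therefore always determined by what has been seen.

Let $\theta^*_v$ be the number of cards in row $v$ that were turned before its prize. Given $\theta^*$, we can replay the procedure, since we know at each turn whether the prize appears. This recovers $\theta$, so the map is a bijection.

By the end of time $i$, the number of cards turned in row $v$ is
$$\min\big(M,\ F_v(i,x)+F_v(i,y)\big)\ \ge\ F_v(i,x\wedge y).$$
So if $\theta^*_v<F_v(i,x\wedge y)$, the prize has been found by then. This means that $\theta_v<F_v(i,x)$ or $\bar\theta_v<F_v(i,y)$, and hence $(x\wedge y)_v\le i$.

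Thus $x\wedge y$ is closed for $\theta^*$. It is at most $\sigma\wedge\sigma'$, so Lemma 1 finishes the proof. □

The next lemma says that if a forced schedule makes a goal much more likely, then some set of at most $k$ of its entries is already unlikely to be met.

**Lemma 4.** *For every schedule $\sigma$ and goal $\gamma$ there is a set $U$ with $|U|\le k$ such that*
$$R_\sigma(\gamma)\,R(\sigma|_U)\le n^kR(\gamma).$$

*Proof.* Let $T$ be the set of vertices at which $\gamma$ is finite. For any $\sigma_1,\sigma_2$, Lemma 3 gives
$$R_{\sigma_1\wedge\sigma_2}(\gamma)\le\sum_{S\subseteq T}P\big(\tau^{\sigma_1}(\theta)\le\gamma|_S,\ \tau^{\sigma_2}(\bar\theta)\le\gamma|_{T\setminus S}\big).$$
In each term the first event is decreasing in $\theta$ and the second is increasing. By the Harris inequality, the term is at most $R_{\sigma_1}(\gamma|_S)\,R_{\sigma_2}(\gamma|_{T\setminus S})$.

Apply this repeatedly to $\sigma=\bigwedge_u\sigma|_{\{u\}}$. We get
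$$R_\sigma(\gamma)\le\sum_{\phi:T\to V}\ \prod_{u\in\phi(T)}R_{\sigma|_{\{u\}}}\big(\gamma|_{\phi^{-1}(u)}\big)\le\sum_{\phi:T\to V}R_{\sigma|_{\phi(T)}}(\gamma).$$
For the last step, replace each forced schedule by $\sigma|_{\phi(T)}$ and use the Harris inequality again. So some $\beta=\sigma|_U$ with $|U|\le k$ satisfies $R_\sigma(\gamma)\le n^kR_\beta(\gamma)$.

If $\tau\le\beta$, then $\tau\le\tau^\beta$ by Lemma 1. A third use of the Harris inequality gives
$$R(\beta)R_\beta(\gamma)\le P(\tau\le\beta,\ \tau^\beta\le\gamma)\le R(\gamma).\qquad\square$$

### 4.3 A Distribution That Sees Rare Activations

We will sample thresholds from a distribution that favors rare goals. It must also give credit to vertices that were under pressure but did not activate. The reason is that a failure can make later activation more likely, as it does under linear thresholds.

**Definition 3. Score** Let $s_{v,i}(\tau)=1$ if $\tau_v\le i$, and let $s_{v,i}(\tau)=F_v(i,\tau)/M$ otherwise. The score of a goal is
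$$s_\gamma(\tau)=\prod_{v:\ \gamma_v<\infty}s_{v,\gamma_v}(\tau).$$

Scores are nonincreasing in $\tau$, and $s_\gamma(\tau)=1$ whenever $\tau\le\gamma$.

**Lemma 5.** *For every schedule $\sigma$ and goal $\gamma$, $\ E[s_\gamma(\tau^\sigma)]\le2^kR_\sigma(\gamma)$.*

*Proof.* Fix $v$, $i$ and all thresholds other than $\theta_v$. The event $\tau^\sigma_v\le i$ has the form $\theta_v<a$ for some $0\le a\le M$.

For all $\theta_v\ge a$, the vertex is inactive through time $i$, so $F_v(i,\tau^\sigma)$ takes a single value. If $a<M$, then taking $\theta_v=a$ shows that this value is at most $a$. Hence $s_{v,i}\le\mathbf 1[\theta_v<a]+a/M$.

For any nonnegative $G$ that is nonincreasing in $\theta_v$, the Harris inequality in this one coordinate now gives
$$E[s_{v,i}\,G]\le2E\big[\mathbf 1[\tau^\sigma_v\le i]\,G\big].$$
Use this to replace the factors of $s_\gamma$ by indicators, one at a time. □

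For $0<\lambda\le1$ put $R^\lambda(\gamma)=\max(R(\gamma),\lambda)$. Since $R_\sigma\le1$, the set $U$ of Lemma 4 also satisfies
$$R_\sigma(\gamma)\,R^\lambda(\sigma|_U)\le n^kR^\lambda(\gamma). \tag{2}$$

**Definition 4. Weight Table** Let $I\subseteq\{0,\dots,t\}$ be a set of *checkpoints* containing $t$. Let $\Gamma$ be the set of goals whose finite entries lie in $I$. Let $\lceil\beta\rceil$ round each finite entry of a goal $\beta$ up to a checkpoint. A *$\lambda$-table* consists of $I$ and weights $c(\gamma)$ for $\gamma\in\Gamma$ such that
$$\tfrac14\le c(\lceil\beta\rceil)\,R^\lambda(\beta)\le4\quad\text{for every goal }\beta. \tag{3}$$
The goal with no finite entries is given weight 1.

Given a $\lambda$-table, define
$$W(\theta)=\sum_{\gamma\in\Gamma}c(\gamma)\,s_\gamma(\tau(\theta)),\qquad Z=E[W],\qquad \pi(\theta)=\frac{W(\theta)}{Z\,M^n}.$$
The function $W$ is nonincreasing and at least 1. By Lemma 5 and (3),
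$$Z\le2^{k+2}|\Gamma|. \tag{4}$$

### 4.4 Sampling From the Distribution

#### 4.4.1 Exploring a Cascade

The following decision tree is used only in the analysis. At each moment some thresholds have been *revealed*. Let $x$ be the trajectory obtained by giving every unrevealed vertex the threshold $M$, so that it never activates. By Lemma 1, $x\ge\tau(\theta)$.

There is one phase for each checkpoint $i$, in increasing order. In phase $i$, go through the unrevealed vertices and ask:

> Is $\theta_v<F_v(i,x)$, and if so, what is $\theta_v$?

After a positive answer, $v$ is revealed, $x$ is updated, and the pass starts again. The phase ends after a pass with only negative answers. After the last phase, reveal the remaining thresholds one at a time.

The tree has depth at most $D=n(n+|I|+1)$. Each node is a box in $\Omega$, in which the revealed coordinates are fixed and each unrevealed coordinate ranges over a set $\{a_v,\dots,M-1\}$. We use two facts, valid for every $\theta$ in the current box.

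**(a)** A vertex revealed in phase $i$ has $\tau_v\le i$. This holds because $\theta_v<F_v(i,x)\le F_v(i,\tau)$.

**(b)** At the end of phase $i$, the trajectories $x$ and $\tau$ agree through time $i$. To see this, suppose they agree before time $j\le i$. Revealed vertices then behave identically at time $j$. An unrevealed vertex stays inactive in both, since $\theta_v\ge F_v(i,x)\ge F_v(j,x)=F_v(j,\tau)$.

**Lemma 6.** *Let $K=32\,|\Gamma|\,(2n)^{2k}$. For every box $B$ of the tree and every $\theta\in B$,*
$$E[W\mid B]\le K\,W(\theta).$$

*Proof.* After the last phase, (b) shows that $\tau$ is constant on $B$, and so is $W$. We may therefore assume that the next query at $B$ belongs to some phase $i$. Let $i^-$ be the preceding checkpoint, or $-1$ if there is none. We divide the vertices into four classes and define a schedule $\sigma$.

- *Old* vertices were revealed in earlier phases. By (a) and (b), $\tau_v$ is constant on $B$. Put $\sigma_v=\tau_v$.
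- *New* vertices were revealed in this phase. Put $\sigma_v=i^-+1$.
- *Heavy* vertices are unrevealed and have $a_v>M/(2n)$. Put $\sigma_v=i^-+1$.
- All other vertices are *light*. Put $\sigma_v=\infty$.

By (b), every vertex that is not light has $\sigma_v\le\tau_v$ throughout $B$.

First we bound the conditional scores from above. Let $\theta\in B$, and let $\theta'\in\Omega$ agree with $\theta$ on the light vertices. We claim that $\tau^\sigma(\theta')\le\tau(\theta)$. Suppose $\tau_v(\theta)=j$, and argue by induction on $j$. If $v$ is not light, then $\sigma_v\le j$. If $v$ is light, then
$$\theta'_v=\theta_v<F_v(j,\tau(\theta))\le F_v(j,\tau^\sigma(\theta'))$$
by causality and the induction hypothesis. In both cases $\tau_v^\sigma(\theta')\le j$, which proves the claim.

Let $L$ be the event that $\theta_v\ge a_v$ for all light $v$. Its probability is at least $(1-\frac1{2n})^n\ge\frac12$. The light coordinates have the same law given $L$ as given $B$. So the claim and Lemma 5 give, for every $\gamma\in\Gamma$,
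$$E[s_\gamma(\tau)\mid B]\le E[s_\gamma(\tau^\sigma)\mid L]\le2^{k+1}R_\sigma(\gamma). \tag{5}$$
By (2) and (3), there is a goal $\beta=\sigma|_U$ with
$$c(\gamma)R_\sigma(\gamma)\le\frac{4n^k}{R^\lambda(\beta)}\le16\,n^k\,c(\lceil\beta\rceil). \tag{6}$$

Next we bound $W$ from below on $B$, using the term of $\lceil\beta\rceil$. An old vertex contributes the factor 1 to $s_{\lceil\beta\rceil}$. For a new or heavy vertex, $\sigma_v$ rounds up to $i$. A new vertex therefore contributes 1, by (a).

For a heavy vertex, $a_v=F_v(i',x')$ for some earlier query, with $i'\le i$ and $x'\ge\tau$. So $F_v(i,\tau)\ge a_v$, and its factor is at least $1/(2n)$. Therefore
$$c(\lceil\beta\rceil)\le(2n)^k\,W(\theta)\qquad\text{for all }\theta\in B. \tag{7}$$

Combine (5), (6) and (7), and sum over $\gamma\in\Gamma$. □

#### 4.4.2 Rapid Mixing

For $g:\Omega\to\mathbb R$, let $\pi_vg$ be the expectation of $g$ under $\pi$ conditioned on all coordinates other than $v$. Put $h_g=\sum_v(g-\pi_vg)^2$.

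**Lemma 7.** $\mathrm{Var}_\pi(g)\le4KD^2\,E_\pi[h_g]$.

*Proof.* Pad the tree with repeated queries so that all leaves have depth $D$. Draw $\theta^D$ from $\pi$, and let $\Omega=B_0\supseteq\dots\supseteq B_D=\{\theta^D\}$ be its boxes. For $j=D-1,\dots,0$, obtain $\theta^j$ from $\theta^{j+1}$ by redrawing the coordinate queried at $B_j$, uniformly from its range in $B_j$.

The boxes $B_j$ and $B_{j+1}$ differ only in that coordinate. By backward induction, $\theta^j$ is uniform on $B_j$ given $\theta^D$. In particular, $\theta^0$ is independent of $\theta^D$. Also, if $B$ is the box at depth $j$ that contains a point $\theta$, then Lemma 6 gives
$$P(\theta^j=\theta)=\frac{\pi(B)}{|B|}=\frac{E[W\mid B]}{Z\,M^n}\le K\pi(\theta). \tag{8}$$

The points $\theta^j$ and $\theta^{j+1}$ differ at most in one coordinate $v$, so $\pi_vg$ has the same value at both. Hence
$$\big(g(\theta^{j+1})-g(\theta^j)\big)^2\le2h_g(\theta^{j+1})+2h_g(\theta^j).$$
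By independence, the Cauchy–Schwarz inequality and (8),
$$\mathrm{Var}_\pi(g)\le E\big(g(\theta^D)-g(\theta^0)\big)^2\le D\sum_{j<D}E\big(g(\theta^{j+1})-g(\theta^j)\big)^2\le4KD^2E_\pi[h_g].\qquad\square$$

Let $q$ be the following distribution on $\{0,\dots,M-1\}$. Choose a bit length uniformly from $\{0,\dots,b\}$, and then a uniform integer of that length, where length 0 means the integer 0. Then
$$q(y)\ge\frac1{(b+1)(y+1)}.$$

**Algorithm 1** One Step of the Sampler

```
Require: a weight table, current thresholds θ
  with probability 1/2, return θ
  choose a uniform vertex v and draw y from q
  θ' ← θ with coordinate v replaced by y
  compute W(θ) and W(θ') by running the cascade
  with probability min(1, W(θ')q(θ_v) / (W(θ)q(y))), return θ'
  return θ
```

**Lemma 8.** *From any start, Algorithm 1 comes within total variation distance $\xi$ of $\pi$ after $O\big(nbKD^2\log(M^nZ/\xi)\big)$ steps.*

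*Proof.* The chain is lazy and reversible with respect to $\pi$. Fix all coordinates but $v$, and let $p$ be the conditional law of $\theta_v$ under $\pi$. Since $W$ is nonincreasing, so is $p$. Thus $p(y)\le1/(y+1)\le(b+1)q(y)$.

Given that $v$ is chosen, the stationary flow between two distinct values $y,y'$ is
$$\min\big(p(y)q(y'),\ p(y')q(y)\big)\ge\frac{p(y)p(y')}{b+1}.$$
So the Dirichlet form of $g$ is at least $E_\pi[h_g]/(2n(b+1))$. By Lemma 7, the spectral gap is at least $1/(8n(b+1)KD^2)$.

A lazy reversible chain reaches distance $\xi$ within $\lceil\mathrm{gap}^{-1}\ln(1/(\xi\min\pi))\rceil$ steps [LP17, Chapter 12]. Here $\min\pi\ge1/(M^nZ)$. □

### 4.5 Vertex Activation Approximation Algorithm

Given samples $\theta^1,\dots,\theta^N$, define
$$\hat R(\beta)=\frac{\sum_j\mathbf 1[\tau(\theta^j)\le\beta]/W(\theta^j)}{\sum_j1/W(\theta^j)}. \tag{9}$$

**Lemma 9.** *Let $\alpha,\xi\in(0,1)$. With $N=O\big(Z^2\alpha^{-2}(k\log(nt)+\log(1/\xi))\big)$ independent samples from $\pi$, with probability at least $1-\xi$,*
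$$|\hat R(\beta)-R(\beta)|\le\alpha R^\lambda(\beta)\quad\text{for all goals }\beta.$$

*Proof.* Each term of the denominator lies in $[0,1]$ and has mean $1/Z$. If $\tau\le\beta$, then $W\ge c(\lceil\beta\rceil)$. So by (3), each term of the numerator lies in $[0,4R^\lambda(\beta)]$. Its mean is $R(\beta)/Z$.

There are at most $(n(t+1)+1)^k$ goals. Apply Hoeffding's inequality and a union bound. With probability at least $1-\xi$, for every $\beta$ the two averages equal $(R(\beta)+e_1)/Z$ and $(1+e_2)/Z$, where $|e_1|\le\alpha R^\lambda(\beta)/4$ and $|e_2|\le\alpha/4$. Their ratio differs from $R(\beta)$ by
$$\frac{|e_1-e_2R(\beta)|}{1+e_2}\le\alpha R^\lambda(\beta).\qquad\square$$

Samples drawn with a $\lambda$-table are thus accurate enough to build a $(\lambda/2)$-table.

**Algorithm 2** Approximating R(γ)

```
Require: a rounded cascade, a goal γ, accuracy ε
  λ ← 1, and c ← 1 on all goals
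  I ← {t} if k = 1, and I ← {0,...,t} otherwise
  while λ > M^(-n) do
    sample with Algorithm 1 and form R̂ by (9), with α = 1/8
    λ ← λ/2
    c(β) ← 2^(-⌊log₂ max(R̂(β), λ)⌋)
    if k = 1 then
      I ← {t} ∪ {i < t : c(v by i) ≠ c(v by i+1) for some v}
    end if
  end while
  sample with Algorithm 1 and form R̂ by (9), with α = ε/2
  return R̂(γ)
```

Here "$v$ by $i$" is the goal whose only finite entry is $i$, at the vertex $v$.

*Proof of Theorem 1.* The initial table is a 1-table, since $R^1\equiv1$. Suppose that a round starts with a $\lambda$-table and that the conclusion of Lemma 9 holds. Put $\lambda'=\lambda/2$. Then
$$|\hat R-R|\le R^\lambda/8\le R^{\lambda'}/4,$$
so $\max(\hat R,\lambda')$ lies between $\frac34R^{\lambda'}$ and $\frac54R^{\lambda'}$. The new weights therefore satisfy
$$\tfrac45\le c(\beta)R^{\lambda'}(\beta)\le\tfrac83.$$
The choice of checkpoints ensures that $c(\lceil\beta\rceil)=c(\beta)$, and the empty goal keeps weight 1. So the result is a $\lambda'$-table.

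We next bound the size of the tables. For $k=1$, the weight of "$v$ by $i$" is a nonincreasing function of $i$ with values in $\{1,2,4,\dots,2^{nb}\}$. It changes at most $nb$ times, and the changes can be found by sorting the sampled activation times. Thus $|I|\le n^2b+1$ and $|\Gamma|\le n|I|+1$, whatever $t$ is. For general $k$ we have $|\Gamma|\le(n(t+1)+1)^k$.

There are $nb+1$ rounds of sampling. In each, use (4) to choose $N$, and apply Lemma 9 with $\xi=\delta/(2(nb+1))$. Produce each sample by a separate run of Algorithm 1, to within distance $\xi/N$ of $\pi$. All rounds then succeed with probability at least $1-\delta$. Lemma 8 gives the stated running times.

At the end, $\lambda=M^{-n}$. If $R(\gamma)>0$, then $R^\lambda(\gamma)=R(\gamma)$, so the relative error is at most $\epsilon/2$. If $R(\gamma)=0$, then $\hat R(\gamma)=0$. Together with the rounding in Section 4.1, the relative error is at most $\epsilon$.

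For the sampling claim, draw $\theta$ from the final $\pi$ and accept it with probability
$$\mathbf 1[\tau(\theta)\le\gamma]\;c(\lceil\gamma\rceil)/W(\theta).$$
An accepted point is uniform on the event $\tau\le\gamma$. By (3), each trial succeeds with probability at least $1/(4Z)$.

Replace the accepted point by a uniform real point of the corresponding cell of $[0,1)^V$, generating bits as needed. By Lemma 2, this point is within distance $\epsilon/4$ of uniform on the event for the original rules. Run the original rules on it. Finally, choose the failure probability of the tables, the mixing error and the number of trials so that each contributes at most $\epsilon/8$. □

### 4.6 Consequences for the Standard Models

**Corollary 1.** *Each of the following quantities has an FPRAS.*

1. *The activation probability in the HSCM on any graph, with rational weights and a deadline in binary.*
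2. *The probability that two given vertices of a directed or undirected graph are within distance $t$. The edge lengths are independent, take values in $\{0,1,\dots,\infty\}$, and are given by finite tables of rational probabilities. Lengths and $t$ are in binary.*
3. *The activation probability, with or without a deadline, in any threshold model whose rules are monotone, submodular, rational and computable in polynomial time. This includes linear thresholds and decreasing cascades.*
4. *In a binary Bayesian network with monotone subadditive rational tables, the probability that a variable equals 1 given that a fixed number of other variables equal 1. The evidence must have positive probability.*

*Proof.* Item 3 follows from Section 3.2. Item 4 is a ratio of two values of $R$, with $t=n$.

For item 2, replace each length $X$ by the delay $nX+1$, and the bound $t$ by $nt+n-1$. A simple path meets the old bound exactly when it meets the new one. An undirected edge may be replaced by two independent opposite edges. This does not change the law of the distances from the source, because Dijkstra's algorithm needs to inspect an edge only from the endpoint that is settled first.

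For item 1, put $r_{uv}=-\ln(1-w_{uv})$, where $w_{uv}$ is the probability that one attempt succeeds. The rule is $1-e^{-z}$, where $z=\sum_ur_{uv}\max(0,i-\tau_u)$. Its values may have exponentially many bits, so we approximate it.

Round each finite $r_{uv}$ up to a rational, by a factor of at most $1+\eta$. Replace $1-e^{-z}$ by the minimum of 1 and its tangent lines at the multiples of $\eta$ in $[0,1/\eta]$. Round the nonnegative coefficients of these lines up in the same way. The resulting function is nonnegative, nondecreasing and concave, so the new rule is subadditive. Keep the value 1 once an edge of weight 1 has been tried; this preserves subadditivity.

The new rule lies between $f_v$ and $(1+O(\eta))f_v$, and its values have polynomially many bits. Apply Lemma 2 with $\eta$ a small multiple of $\epsilon/n$. □

### 4.7 Approximation Beyond Subadditivity is NP-hard

**Theorem 2.** *Let $\mathcal G$ be a fixed finite family of monotone set functions on finite ground sets, with rational values in $[0,1]$ and with $g(\emptyset)=0$ for each $g\in\mathcal G$. Consider threshold models in which every rule is capped linear or belongs to $\mathcal G$.*

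1. *If every member of $\mathcal G$ is subadditive, the activation probability of a vertex has an FPRAS on all graphs.*
2. *Otherwise, for some $\nu>0$, it is NP-hard to approximate within a factor $2^{n^\nu}$, even on acyclic graphs with one initially active vertex and no deadline.*

*Proof.* The first part follows from Theorem 1. For the second, take $g\in\mathcal G$ and sets $S,T$ such that
$$\kappa=g(S\cup T)-s>0,\qquad\text{where } s=g(S)+g(T).$$
By monotonicity we may replace $T$ by $T\setminus S$, so we assume that the sets are disjoint.

A *gate* is a vertex with rule $g$. Its parents in $S$ copy one input, its parents in $T$ copy a second input, and its other parents never activate. If the two inputs are independently active with probability $z$, then the gate is active with probability $sz+\kappa z^2$.

We reduce from vertex cover. Let $H$ have $h\ge3$ vertices, $m\ge2$ edges and minimum cover size $C$. For each vertex of $H$, create a node that the initially active vertex activates with probability $p=2^{-3h}$. For each edge of $H$, create a node that is the OR of its two endpoint nodes. Let $z_0$ be the fraction of edge nodes that become active. Then
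$$p^C\le P(z_0=1)\le2^hp^C, \tag{10}$$
and $z_0\le1-1/m$ whenever $z_0\ne1$.

We now amplify this difference. Put
$$\Lambda=\Big(s+\kappa-\frac{\kappa}{2m}\Big)^{-1},\qquad \Delta=\frac{\Lambda\kappa}{2m}\in\Big[\frac{\kappa}{2m},\ \frac13\Big].$$
Add $J$ layers of $N$ gates each. Let $y_j$ be the fraction of gates in layer $j$ that become active, and let $z_j=\min(1,\Lambda y_j)$. Each gate of layer $j$ has two private inputs, which a capped linear rule activates with probability $z_{j-1}$. The target is activated in the same way with probability $z_J$.

Given the earlier layers, the mean of $\Lambda y_j$ is $\Lambda(s+\kappa z_{j-1})z_{j-1}$. This equals $1+\Delta$ if $z_{j-1}=1$. It is at most $(1-\Delta)z_{j-1}$ if $z_{j-1}\le1-1/m$.

Call a layer *bad* if $\Lambda y_j$ differs from this mean by more than $\Delta/2$. By Hoeffding's inequality, a layer is bad with probability at most $2\exp(-N\kappa^2/(8m^2))$.

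If $z_0=1$ and no layer is bad, then $z_J=1$. If $z_0\le1-1/m$, then $z_j\le1-1/m$ for as long as no layer is bad, because
$$(1-\Delta)(1-1/m)+\Delta/2\le1-1/m.$$
In this second case, induction gives
$$E\big[z_j\,\mathbf 1[\text{layers }1,\dots,j\text{ are not bad}]\ \big|\ z_0\big]\le(1-\Delta)^j.$$
So, given $z_0$, the state of the target differs from $\mathbf 1[z_0=1]$ with probability at most
$$2J\exp\big(-N\kappa^2/(8m^2)\big)+(1-\Delta)^J.$$
This is at most $p^h/2$ for suitable $J=O(mh^2)$ and $N=O(m^2h^2)$.

By (10), the activation probability lies in $[p^C/2,\ 2^{h+1}p^C]$. An approximation within a factor $2^{h/2}$ therefore determines $C$. The network is acyclic and has $h^{O(1)}$ vertices. □

Three other features of Theorem 1 also reflect hardness.

*The answer must be approximate.* The standard reduction from counting independent sets in bipartite graphs [PB83] applies to the HSCM. Direct the edges of a bipartite graph on $h$ vertices from left to right, with weight 1. Join a source to the left side, and the right side to a target, by edges of weight $1/2$. The probability that the target is inactive at time 3 is $2^{-h}$ times the number of independent sets. So the exact problem of [TS09] is #P-hard.

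*The number of targets cannot be arbitrary.* By (10), it is NP-hard to approximate the probability that all vertices of a given set become active.

*Activation cannot be exchanged for non-activation.* Activate the vertex nodes of $H$ with probability $1-p$. Give each edge node the linear rule with weight $1/2$ on both endpoints, and let the target be the OR of the edge nodes. The target can stay inactive only if the inactive vertex nodes form a cover, and in that case it does so with probability at least $2^{-m}$. It therefore stays inactive with a probability in $[2^{-m}p^C,\ 2^hp^C]$. For $p=2^{-3(h+m)}$, a factor-2 approximation determines $C$.

## 5 Future Work

### 5.1 Work on the Model

Our algorithm is randomized, and we do not obtain a deterministic version. For two or more targets, our running time is polynomial in $t$ rather than $\log t$. Improving this by the present method would require a small set of checkpoints that serves all joint goals.

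For independent edges, the probability of staying inactive is a two-terminal unreliability. Approximating it is #BIS-hard [FG24, FFG26]. Our NP-hardness argument uses linear rules, so it does not settle that case.

### 5.2 Applications to Social Data

We have not optimized the polynomial running time, and we have run no experiments. Each step of Algorithm 1 changes one threshold and reruns the cascade, so it can be built on an existing simulator. It would be useful to measure how quickly it mixes on real networks, and whether its conditioned cascades help to trace the origin of an unexpected adoption or infection.
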